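\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\xh}{\hat{x}}
\newcommand{\yh}{\hat{y}}
\newcommand{\nm}[1]{\|#1\|_{2}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}

\title{Sharp Convergence Rates of Nonlinear Two-Time-Scale Stochastic Approximation under Markovian Noise\\ without Lipschitz Continuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case mean square convergence rate of nonlinear two-time-scale stochastic approximation with Markovian data when the operators are strongly monotone but need not be Lipschitz, or even continuous. For Lipschitz operators, Doan proved the rate $\Oc(\log k/k^{2/3})$. Lipschitz continuity plays four separate roles in that result. We replace each by a H\"older-type condition and obtain a formula for the rate in terms of the four exponents. For every value of the exponents we also construct one problem on which no deterministic nonincreasing step sizes do better. The formula gives $\Oc(1/k)$ on a class that contains Doan's and admits discontinuous operators, $1/2$-H\"older samples, or a polynomially decaying bias. Within our scale of conditions, this is exactly the class on which $\Oc(1/k)$ is attainable. The exponent $2/3$ turns out to be the optimal one when the reduced slow operator is allowed to jump at the solution.
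\end{abstract}

\section{Nonlinear two-time-scale SA}

Stochastic approximation (SA) goes back to Robbins and Monro \cite{RM}. It solves an equation whose left-hand side is an expectation by taking small steps along samples of it. The two-time-scale version \cite{Borkar} treats a pair of equations in $x\in\R^{d_1}$ and $y\in\R^{d_2}$,
\begin{equation}\label{prob}
F(x,y)=\E_\pi[F(x,y;\xi)]=0,\qquad G(x,y)=\E_\pi[G(x,y;\xi)]=0 .
\end{equation}
The data $\{\xi_k\}$ form a time-homogeneous Markov chain with stationary law $\pi$. From a fixed point $(x_0,y_0)$, the method computes
\begin{equation}\label{alg}
\begin{aligned}
x_{k+1}&=x_k-\alpha_kF(x_k,y_k;\xi_k),\\
y_{k+1}&=y_k-\beta_kG(x_k,y_k;\xi_k).
\end{aligned}
\end{equation}
The fast iterate $x_k$ has the larger step size. It is meant to follow the root $H(y_k)$ of $F(\cdot,y_k)$, so that the slow iterate $y_k$ effectively sees the reduced operator $g(y)=G(H(y),y)$. We denote the solution by $(x^\star,y^\star)$.

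Under strong monotonicity, Lipschitz continuity and geometric mixing, Doan \cite[Theorem 1]{Doan} showed that step sizes $\alpha_k\asymp k^{-2/3}$ and $\beta_k\asymp k^{-1}$ give
\begin{equation}\label{doan}
\E|y_k-y^\star|^2+\frac{\beta_k}{\alpha_k}\E|x_k-H(y_k)|^2=\Oc\Big(\frac{\log k}{k^{2/3}}\Big).
\end{equation}
We ask how much regularity \eqref{alg} really needs, and what the best rate and step sizes are at each level of regularity.

\subsection{Motivating applications}

Standard uses of \eqref{alg} leave the Lipschitz class. In robust identification \cite{PT}, one fits a linear model to data $\xi=(\xi^1,\xi^2)$ using a loss that grows more slowly than the square. Take the loss $|t|^{1+\gamma}/(1+\gamma)$ with $0<\gamma<1$, add a ridge penalty, and average the iterates. This gives
\[
F(x,y;\xi)=\mu x+\phi_\gamma(\langle x,\xi^1\rangle-\xi^2)\,\xi^1,\qquad G(x,y;\xi)=y-x,
\]
where $\phi_\gamma(t)=\operatorname{sign}(t)|t|^\gamma$. Even for bounded data, the samples are only $\gamma$-H\"older.

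In compositional optimization \cite{WFL}, one minimizes a strongly convex function $f(\E_\pi[h(y;\xi)])+\psi(y)$ by taking
\[
F(x,y;\xi)=x-h(y;\xi),\qquad G(x,y;\xi)=\nabla h(y;\xi)^T\nabla f(x)+\psi'(y),
\]
where $\psi'$ is a subgradient. If $f$ is a robust loss, then $G$ is only H\"older in $x$. If $\psi$ contains an $\ell_1$ penalty, then $g$ jumps at a sparse solution.

\subsection{Main contributions}

We describe a problem by four exponents, defined precisely in Section \ref{sec:assump}:
\begin{itemize}\itemsep0pt
\item $\theta\in(0,1]$ is the H\"older exponent of $F$ in $y$;
\item $\nu\in(0,1]$ is the order to which $G(x,y)-g(y)$ vanishes at $x=H(y)$;
\item $\rho\in[0,1]$ is the order to which $g$ vanishes at $y^\star$;
\item $\gamma\in(0,1]$ is the H\"older exponent of the accumulated bias of the Markovian samples.
\end{itemize}
Theorem \ref{thm:upper} shows that suitable step sizes $\alpha_k\asymp k^{-a^\star}$ and $\beta_k\asymp k^{-1}$ give
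\begin{equation}\label{formula}
\E|y_k-y^\star|^2=\Oc\big(k^{-\nu r^\star}\big),\qquad
\frac1{r^\star}=\max\Big\{1,\frac1{2\gamma}\Big\}+\frac{1-\theta\nu\rho}{2\theta}.
\end{equation}
Theorem \ref{thm:lower} gives a lower bound of the same order. It holds for all values of the exponents and all deterministic nonincreasing step sizes, including those tuned to a known horizon. Some special cases follow.
\begin{center}
\begin{tabular}{lcc}
\hline
Regularity & $a^\star$ & Optimal rate\\
\hline
$\theta=\nu=\rho=1$, $\gamma\ge1/2$ (contains the setting of \cite{Doan}) & $1$ & $k^{-1}$\\
$\theta=\nu=\rho=1$, $\gamma<1/2$ & $1$ & $k^{-2\gamma}$\\
$\nu=\rho=1$, $\gamma\ge1/2$ & $2\theta/(1+\theta)$ & $k^{-2\theta/(1+\theta)}$\\
$\theta=\nu=1$, $\gamma\ge1/2$ & $2/(3-\rho)$ & $k^{-2/(3-\rho)}$\\
\hline
\end{tabular}
\end{center}
Thus we improve both the conclusion and the hypotheses of \eqref{doan}. The rate $1/k$ can be guaranteed if and only if $\theta=\nu=\rho=1$ and $\gamma\ge1/2$. No continuity of $F$ in $x$ is needed. With the step sizes of \cite{Doan}, the rate $k^{-2/3}$ can be guaranteed, without a logarithm, if and only if $\nu=1$, $\gamma\ge1/2$ and $\theta(1+\rho)\ge1$.

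\subsection{Related works}

For linear operators, the slow iterate converges at the rate $1/k$, also under Markovian noise \cite{KT,Kaledin,HKM}. For nonlinear Lipschitz operators, the rate $k^{-2/3}$ was obtained in \cite{DoanIID} for independent noise and, up to a logarithm, in \cite{Doan} for Markovian noise. Chandak, Haque and Bambos \cite{CHB} prove the bound $\Oc(\alpha_k+\beta_k^2/\alpha_k^2)$ under Markovian noise for contractions in arbitrary norms. This again gives $k^{-2/3}$, which they improve to $1/k$ when the slow update is noiseless. Lamouri, Baudry and Gast \cite{LBG} prove the analogous bound for constant step sizes and iterate-dependent kernels, and show that it is tight when $\beta\le\alpha^{3/2}$. Projected iterations are studied in \cite{SBM}. We do not treat general norms, iterate-dependent kernels or projections.

The rate $1/k$ has also been obtained by assuming that $H$ is smooth \cite{SC} and by adding an averaging step \cite{DoanFast}. The closest upper bound to ours is due to Chandak \cite{Chandak}. For Lipschitz operators and martingale noise, he proves that \eqref{alg} itself has error $\Oc(k^{-a})$ when $\alpha_k\asymp k^{-a}$, up to and including $a=1$. We use his insight that the slow noise should be averaged before its effect on $H$ is estimated.

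Another line of work \cite{MP,HLZ,SA} asks how smoothness \emph{beyond} Lipschitz continuity decouples the two rates. In particular, Sarkar and Aggarwal \cite{SA} find the sharp exponent in terms of the order of the remainder after linearization. Our results concern regularity \emph{below} Lipschitz continuity. In that range, almost sure convergence is known under weak conditions \cite{FMSV,YB}, and \cite{WFL} gives the rate $k^{-2/3}$ for nonsmooth strongly convex compositional problems with independent samples. We know of no earlier sharp rates for \eqref{alg} there.

Several of our tools are classical. Freezing the slow variable over a window of fast time is the idea behind \cite{Borkar}. Handling Markovian noise through a H\"older solution of the Poisson equation follows \cite{BMP}. Feeding the size of the fast error into the slow drift is the device behind the examples in \cite{HLZ,SA}. Our lower bound combines it with a rotating slow variable, an embedding theorem of Assouad \cite{Assouad}, and a fast coordinate that stores the previous sample.

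\section{Main Results}

Throughout, $|\cdot|$ is the Euclidean norm and $\nm{X}=(\E|X|^2)^{1/2}$. Set
\begin{equation}\label{sq}
s=\min\{1,2\gamma\},\qquad q=\frac{2\theta}{1-\theta\nu\rho}\in(0,\infty],\qquad\text{so that}\quad \frac2q+\nu\rho=\frac1\theta .
\end{equation}
We will show that
\[
\E|x_k-H(y_k)|^2=\Oc\big(\alpha_k^{s}+(\beta_k/\alpha_k)^{q}\big),
\]
where the second term is absent if $q=\infty$, and that the mean square error of $y_k$ is at most of the order of the $\nu$-th power of this bound.

A heuristic explains the exponent $q$. Suppose that $x_k$ misses $H(y_k)$ by $e$. Then $y_k$ settles at distance $e^\nu$ from $y^\star$, where its drift can be as large as $e^{\nu\rho}$. The fast iterate needs $1/\alpha_k$ steps to react. In that time its target moves by $(e^{\nu\rho}\beta_k/\alpha_k)^\theta$. Equating this with $e$ gives $e^2=(\beta_k/\alpha_k)^q$.

\subsection{Main Assumptions}\label{sec:assump}

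For $p\in[0,1]$ and $t\ge0$, let $\omega_p(t)=t^p+t$, with $t^0=1$. The linear term ensures that Lipschitz maps satisfy each condition below. All sample operators are jointly measurable, and $L,\mu_F,\mu_G$ are positive constants. We begin with the fast operator.

\begin{assump}\label{as:F}
There is a map $H$ such that, for all $x,y,y'$,
\[
\langle x-H(y),F(x,y)\rangle\ge\mu_F|x-H(y)|^2,\qquad |F(x,y)-F(x,y')|\le L\,\omega_\theta(|y-y'|).
\]
\end{assump}

The slow operator is compared only with its values on the graph of $H$.

\begin{assump}\label{as:G}
There is a point $y^\star$ such that $g(y)=G(H(y),y)$ satisfies, for all $x,y$,
\begin{gather*}
\langle y-y^\star,g(y)\rangle\ge\mu_G|y-y^\star|^2,\qquad |g(y)|\le L\,\omega_\rho(|y-y^\star|),\\
|G(x,y)-g(y)|\le L\,\omega_\nu(|x-H(y)|).
\end{gather*}
\end{assump}

Put $x^\star=H(y^\star)$. For continuous operators, $(x^\star,y^\star)$ is the unique solution of \eqref{prob}. For discontinuous operators we take it as the definition of the solution. Write $z=(x,y)$ and $\Phi=(F,G)$.

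\begin{assump}\label{as:growth}
For all $z$ and $\xi$, $|\Phi(z;\xi)|\le L(1+|z-z^\star|)$.
\end{assump}

The chain enters only through the bias after $t$ transitions,
\[
b_t(z,\xi)=\E[\Phi(z;\xi_t)\mid\xi_0=\xi]-\Phi(z).
\]

\begin{assump}\label{as:bias}
For all $z,z',\xi$, the series $U(z,\xi)=\sum_{t\ge1}b_t(z,\xi)$ converges, its partial sums have norm at most $L(1+|z-z^\star|)$, and
\[
|U(z,\xi)-U(z',\xi)|\le L|z-z'|^\gamma\big(1+|z-z^\star|+|z'-z^\star|\big)^{1-\gamma}.
\]
\end{assump}

The next lemma, proved in Appendix \ref{app:suff}, shows that $\gamma$ reflects both the regularity of the samples and the speed of mixing.

\begin{lem}\label{lem:suff}
Under Assumption \ref{as:growth}, each of the following implies Assumption \ref{as:bias}, possibly with a larger $L$.
\begin{enumerate}\itemsep0pt
\item[(a)] The samples are i.i.d. Then one may take $\gamma=1$.
\item[(b)] The law of $\xi_t$ converges to $\pi$ in total variation geometrically fast, uniformly in $\xi_0$, and $|\Phi(z;\xi)-\Phi(z';\xi)|\le L\,\omega_\gamma(|z-z'|)$.
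\item[(c)] Each $\Phi(\cdot\,;\xi)$ is $L$-Lipschitz, and $|b_t(z,\xi)|\le Lt^{-p}(1+|z-z^\star|)$ for some $p>1$. Then one may take $\gamma=1-1/p$.
\end{enumerate}
\end{lem}

\begin{remark}\label{rem:doan}
The hypotheses of \cite{Doan} imply Assumptions \ref{as:F}--\ref{as:growth} with $\theta=\nu=\rho=1$. Mixing is expressed there both in total variation and as an exponential bound on $b_t$. The first form falls under (b) with $\gamma=1$, and the second under (c) with $p=2$. In either case $s=1$ and $q=\infty$.
\end{remark}

\subsection{Preliminaries}\label{sec:prelim}

As in \cite{Doan}, we work with the residuals $\xh_k=x_k-H(y_k)$ and $\yh_k=y_k-y^\star$. Let $Z_k=1+|z_k-z^\star|$. By Assumption \ref{as:growth}, each $Z_k$ is bounded by a deterministic constant depending on $k$, so all moments below are finite. We often use the elementary bounds
\begin{equation}\label{omega}
\nm{\omega_p(|X|)}\le\omega_p(\nm{X}),\qquad \omega_p(Mt)\le2Mt^p\quad(M\ge1,\ 0\le t\le1).
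\end{equation}
The first follows from Jensen's inequality.

For the upper bound, the step sizes are
\begin{equation}\label{steps}
\alpha_k=\frac{\bar\alpha}{(k+k_0)^a},\quad \beta_k=\frac{\bar\beta}{k+k_0},\qquad 0<a\le1,\quad k_0\ge1,\quad\bar\alpha>0,\quad \bar\beta\ge\frac1{\mu_G},
\end{equation}
with $\bar\beta\le\bar\alpha$ if $a=1$. Choose $K_0\ge1$ such that
\begin{equation}\label{K0}
\beta_k\le\alpha_k\le\min\Big\{1,\frac1{2\mu_F},\frac1{2\mu_G}\Big\}\qquad\text{for all }k\ge K_0 .
\end{equation}
In the next four lemmas, Assumptions \ref{as:F}--\ref{as:bias} and \eqref{steps} are in force, $K_0\le j<k$, and $C_0\ge1$ is a constant depending only on $L,\mu_F,\mu_G$. We write
\[
A_{j,k}=\sum_{t=j}^{k-1}\alpha_t,\qquad \Delta_{j,k}=\max_{j\le t\le k}\nm{y_t-y_j}.
\]
The proofs are in Section \ref{sec:proofs}.

\begin{lem}\label{lem:H}
For all $y,y'$, $|H(y)-H(y')|\le(L/\mu_F)\,\omega_\theta(|y-y'|)$. Moreover, $Z_t\le C_0(1+|\xh_t|+|\yh_t|)$ for all $t$.
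\end{lem}

The fast residual depends on the net displacement of $y$ over a window. This matters because summing the one-step increments of a H\"older map would lose too much.

\begin{lem}\label{lem:fast}
We have
\[
\nm{\xh_k}\le \exp(-\mu_FA_{j,k}/2)\nm{\xh_j}+C_0\Big(\omega_\theta(\Delta_{j,k})+\alpha_j^{s/2}\max_{j\le t<k}\nm{Z_t}\Big).
\]
\end{lem}

The displacement is in turn small when the residuals are small.

\begin{lem}\label{lem:disp}
We have
\[
\Delta_{j,k}\le C_0(1+A_{j,k})\frac{\beta_j}{\alpha_j}\max_{j\le t<k}\Big(\omega_\nu(\nm{\xh_t})+\omega_\rho(\nm{\yh_t})+\alpha_j^{s/2}\nm{Z_t}\Big).
\]
\end{lem}

Finally, the slow residual inherits any bound on the fast one that does not decay too quickly.

\begin{lem}\label{lem:slow}
Let $w_j,\dots,w_k>0$ satisfy, for $j\le t<k$,
\[
w_{t+1}^2\ge(1-\mu_G\beta_t)w_t^2,\qquad \omega_\nu(\nm{\xh_t})+\alpha_t^{s/2}\nm{Z_t}\le w_t .
\]
Then $\nm{\yh_k}\le(\nm{\yh_j}/w_j+C_0)\,w_k$.
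\end{lem}

\subsection{Convergence Rates}

Define $r(a)=\min\{as,(1-a)q\}$ if $q<\infty$, and $r(a)=as$ if $q=\infty$. This function is largest at
\[
a^\star=\frac1{1+s/q},\qquad\text{where}\qquad r(a^\star)=sa^\star=\Big(\frac1s+\frac1q\Big)^{-1}=r^\star,
\]
in agreement with \eqref{formula}.

\begin{thm}\label{thm:upper}
Let Assumptions \ref{as:F}--\ref{as:bias} hold. There is $\delta\in(0,1)$, depending only on $L,\mu_F,\mu_G,\theta$, with the following property. Let the step sizes be given by \eqref{steps}, where either $a<1$, or $a=1$, $q=\infty$ and $\bar\beta\le\delta\bar\alpha$. Then, for all $k\ge1$,
\begin{equation}\label{main}
\E|x_k-H(y_k)|^2\le \frac{C}{k^{r(a)}},\qquad \E|y_k-y^\star|^2\le \frac{C}{k^{\nu r(a)}} .
\end{equation}
The constant $C$ depends only on $L,\mu_F,\mu_G$, the four exponents, the parameters in \eqref{steps}, and $|z_0-z^\star|$.
\end{thm}

By Remark \ref{rem:doan}, under the hypotheses of \cite{Doan} the left-hand side of \eqref{doan} is therefore $\Oc(k^{-2/3})$ for $a=2/3$ and $\Oc(1/k)$ for $a=1$.

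\begin{proof}
We first fix the constants. Let
\[
T=\frac{2\log4}{\mu_F},\qquad C_1=4C_0,\qquad C_2=5C_0C_1(T+2),
\]
and choose $\delta>0$ so small that
\begin{equation}\label{delta}
C_0\big(2(C_2\delta)^\theta+\delta\big)\le\tfrac14,\qquad \mu_G\delta(T+1)\le1 .
\end{equation}
In particular $\delta<1$ and $C_2\delta<1$. Put $e_t=\lambda(t+k_0)^{-r(a)/2}$. By the definition of $r(a)$, we can choose first $\lambda$ and then $K\ge K_0$ so large that
\begin{equation}\label{e}
\alpha_t^{s/2}\le e_t,\qquad \frac{\beta_t}{\alpha_t}\le\delta e_t^{2/q},\qquad 4C_0C_1e_t^\nu\le\delta\qquad(t\ge K).
\end{equation}
When $q=\infty$, the middle condition reads $\beta_t\le\delta\alpha_t$, which holds for large $t$ by hypothesis. The last condition gives $e_t\le1$.

Let $K'$ be the first index with $A_{K,K'}\ge T$. Choose $M\ge2C_0/\delta$ so that $\nm{\xh_t}\le Me_t$ and $\nm{\yh_t}\le Me_t^\nu$ for $K\le t\le K'$. We prove by induction that
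\begin{equation}\label{ind}
\nm{\xh_t}\le Me_t,\qquad \nm{\yh_t}\le C_1Me_t^\nu\qquad(t\ge K).
\end{equation}
Let $k>K'$, and assume \eqref{ind} for $K\le t<k$. For these $t$, Lemma \ref{lem:H} and \eqref{e} give
\begin{equation}\label{Zsmall}
\nm{Z_t}\le C_0(1+2C_1Me_t^\nu)\le\delta M .
\end{equation}

\emph{The slow residual.} Take $w_t=3Me_t^\nu$. Since $\nu r(a)\le1$ and $\bar\beta\ge1/\mu_G$,
\[
\frac{w_{t+1}^2}{w_t^2}\ge1-\frac1{t+k_0}\ge1-\mu_G\beta_t .
\]
The other hypothesis of Lemma \ref{lem:slow} follows from \eqref{omega} and \eqref{e}--\eqref{Zsmall}. That lemma, with $j=K$, gives
\[
\nm{\yh_k}\le(1+3C_0)Me_k^\nu\le C_1Me_k^\nu .
\]

\emph{The fast residual.} Let $j$ be the largest index with $A_{j,k}\ge T$. Then $K\le j<k$ and $A_{j,k}\le T+1$. By Lemma \ref{lem:disp} and the identity in \eqref{sq},
\[
\Delta_{j,k}\le C_0(T+2)\,\delta e_j^{2/q}\big(2Me_j^\nu+2C_1Me_j^{\nu\rho}+Me_j\big)\le M\,C_2\delta\,e_j^{1/\theta}.
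\]
Hence $\omega_\theta(\Delta_{j,k})\le2M(C_2\delta)^\theta e_j$ by \eqref{omega}. Lemma \ref{lem:fast}, \eqref{Zsmall} and \eqref{delta} now yield
\[
\nm{\xh_k}\le Me_j\Big(\tfrac14+C_0\big(2(C_2\delta)^\theta+\delta\big)\Big)\le\tfrac12Me_j .
\]
Since $1/(t+k_0)\le\mu_G\beta_t\le\mu_G\delta\alpha_t$, we also have
\[
\frac{e_j}{e_k}\le\exp\Big(\frac12\sum_{t=j}^{k-1}\frac1{t+k_0}\Big)\le\exp\Big(\frac{\mu_G\delta(T+1)}2\Big)<2 .
\]
Thus $\nm{\xh_k}\le Me_k$, and the induction is complete.

The iterates up to time $K'$ obey the deterministic bound $Z_{t+1}\le(1+L\max\{\alpha_t,\beta_t\})Z_t$. This extends \eqref{main} to $k<K$. It also shows that $M$, and hence $C$, can be chosen with the stated dependence.
\end{proof}

\subsection{Optimality of the Rates}

\begin{thm}\label{thm:lower}
Let $\theta,\nu,\gamma\in(0,1]$ and $\rho\in[0,1]$. There is a problem satisfying Assumptions \ref{as:F}--\ref{as:bias}, with $y\in\R^2$ and a four-state Markov chain, and there are an initial point and a constant $c>0$, such that the following hold.
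\begin{enumerate}
\item[(a)] For all deterministic nonincreasing sequences $\{\alpha_k\}$ and $\{\beta_k\}$ in $[0,1/2]$, and all $N\ge1$,
\[
\E|y_N-y^\star|^2\ge cN^{-\nu r^\star}.
\]
\item[(b)] For any step sizes as in Theorem \ref{thm:upper} with $\alpha_0,\beta_0\le1/2$, there is $c'>0$ such that $\E|y_N-y^\star|^2\ge c'N^{-\nu r(a)}$ for all $N\ge1$.
\end{enumerate}
\end{thm}

Since $c$ does not depend on the step sizes, part (a) allows them to depend on $N$ and on the problem. The bound $1/2$ is a normalization: any other bound reduces to it by rescaling $F$ and $G$.

We now describe the problem. Assouad's theorem \cite{Assouad} states that if $(X,d)$ is a doubling metric space and $0<\theta<1$, then $(X,d^\theta)$ has a bi-Lipschitz embedding into some $\R^D$. Apply it to $\R^2$, which we identify with $\mathbb{C}$. After translating and rescaling, we get a map $S:\mathbb{C}\to\R^D$ with $S(0)=0$ and
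\begin{equation}\label{snow}
\Lambda|y-y'|^\theta\le|S(y)-S(y')|\le\Lambda'|y-y'|^\theta,\qquad \Lambda=\frac{32\cdot4^{1/\nu}}{\kappa^3},\quad\kappa=\exp(-20),
\end{equation}
for some $\Lambda'\ge\Lambda$. For $\theta=1$, take $S(y)=\Lambda y$.

Let $\sigma_{-1},\sigma_0,\dots$ be independent uniform signs, and let $\xi_k=(\sigma_{k-1},\sigma_k)$. For $x=(x^{(1)},x^{(2)},x^{(3)},x^{(4)})\in\R^D\times\R^3$ and $\xi=(\sigma,\sigma')$, define
\begin{equation}\label{instF}
F(x,y;\xi)=\Big(x^{(1)}-S(y),\ \ x^{(2)}-\sigma',\ \ x^{(3)}-\sigma'+\sigma,\ \ \tfrac\gamma2x^{(4)}-2\sigma\phi_\gamma(x^{(3)})\Big),
\end{equation}
where again $\phi_\gamma(t)=\operatorname{sign}(t)|t|^\gamma$. The mean operator is $(x^{(1)}-S(y),x^{(2)},x^{(3)},\gamma x^{(4)}/2)$. So Assumption \ref{as:F} holds with $H(y)=(S(y),0,0,0)$ and $\mu_F=\gamma/2$.

The slow operator is noiseless. We set $G(x,0)=0$ and
\begin{equation}\label{instG}
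G(x,y)=y-\frac{y}{|y|}\Big(|x-H(y)|^\nu+\mathrm{i}\,|y|^\rho\Big)\qquad(y\ne0).
\end{equation}
Then $\langle y,g(y)\rangle=|y|^2$, $|g(y)|\le\omega_\rho(|y|)$ and $|G(x,y)-g(y)|\le|x-H(y)|^\nu$. So Assumption \ref{as:G} holds with $y^\star=0$. Assumption \ref{as:growth} is clear. Finally, $b_t=0$ for $t\ge2$, and the only nonzero coordinates of $b_1(z,(\sigma,\sigma'))$ are $\sigma'$ and $-2\sigma'\phi_\gamma(x^{(3)})$. This gives Assumption \ref{as:bias}.

We start from $x_0=(0,1,0,2)$ and $y_0=1$. With $p_k=|\xh_k|^\nu$, the slow update is
\begin{equation}\label{polar}
y_{k+1}=\frac{y_k}{|y_k|}\Big((1-\beta_k)|y_k|+\beta_kp_k+\mathrm{i}\,\beta_k|y_k|^\rho\Big).
\end{equation}
In particular, for $\beta_k\in[0,1/2]$,
\begin{equation}\label{radius}
|y_{k+1}|\ge(1-\beta_k)|y_k|+\beta_kp_k\ge\max\{\tfrac12,\exp(-2\beta_k)\}\,|y_k|>0 .
\end{equation}

The next two lemmas concern this problem, with deterministic nonincreasing step sizes in $[0,1/2]$. They are proved in Section \ref{sec:proofs}. The first gives the cost of a large fast step.

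\begin{lem}\label{lem:floor}
For all $k\ge0$, $\Pb\big(|\xh_k|\ge\frac12\alpha_k^{s/2}\big)\ge\gamma/12$.
\end{lem}

The second gives the cost of a small one: the fast iterate cannot keep up with $S(y_k)$, and its lag pushes $y_k$ outward.

\begin{lem}\label{lem:barrier}
Let $c_*=\kappa^2\Lambda/(48\Lambda')$. The following holds on every sample path. If $k_1\le k_2$, $0<R\le\min\{1,|y_{k_1}|\}$, and
\begin{equation}\label{barcond}
\alpha_k\le c_*,\qquad\alpha_kR^{2/(\nu q)}\le c_*\beta_k\qquad(k_1\le k<k_2),
\end{equation}
then $|y_{k_2}|\ge\kappa R$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\alpha_*\in(0,1/2]$ and $\bar R=(\alpha_*^{s/2}/2)^\nu\le1$. By \eqref{radius} and concavity,
\[
\min\{|y_{k+1}|,\bar R\}\ge(1-\beta_k)\min\{|y_k|,\bar R\}+\beta_k\min\{p_k,\bar R\}.
\]
If $\alpha_k\ge\alpha_*$, Lemma \ref{lem:floor} gives $\E\min\{p_k,\bar R\}\ge\gamma\bar R/12$. Induction from $|y_0|=1$ therefore shows that
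\begin{equation}\label{phase1}
\E\min\{|y_{k_1}|,\bar R\}\ge\gamma\bar R/12\qquad\text{whenever $\alpha_k\ge\alpha_*$ for all $k<k_1$.}
\end{equation}

(a) Take $\alpha_*=c_*N^{-a^\star}$. Let $k_1$ be the first $k<N$ with $\alpha_k<\alpha_*$. Let $k_2$ be the first $k\in[k_1,N)$ with $\beta_k<1/N$. Set either index equal to $N$ if there is no such $k$. Put $R=\min\{|y_{k_1}|,\bar R\}$. For $k_1\le k<k_2$ we have $\alpha_k\le c_*$ and
\[
\alpha_kR^{2/(\nu q)}\le\alpha_*^{1+s/q}\le c_*/N\le c_*\beta_k .
\]
Lemma \ref{lem:barrier} gives $|y_{k_2}|\ge\kappa R$. The slow steps from $k_2$ to $N-1$ sum to at most $1$, so $|y_N|\ge\exp(-2)\kappa R$ by \eqref{radius}. By \eqref{phase1}, $\E|y_N|$ is at least a fixed multiple of $N^{-\nu sa^\star/2}=N^{-\nu r^\star/2}$. Jensen's inequality proves (a).

(b) Taking $\alpha_*=\alpha_N$ and $k_1=N$ in \eqref{phase1} bounds $\E|y_N|$ below by a multiple of $N^{-\nu as/2}$. This suffices if $q=\infty$. If $q<\infty$, fix $k_1$ with $\alpha_{k_1}\le c_*$. For $N\ge k_1$, put
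\[
R=\min\big\{2^{-k_1},(c_*\beta_N/\alpha_N)^{\nu q/2}\big\}.
\]
Since $\beta_k/\alpha_k$ is nonincreasing, Lemma \ref{lem:barrier} applies with $k_2=N$. It bounds $|y_N|$ below by a multiple of $N^{-\nu(1-a)q/2}$. For $N<k_1$ we have $|y_N|\ge2^{-k_1}$. The larger of the two lower bounds gives (b).
\end{proof}

\begin{remark}
The jump of \eqref{instG} at $y=0$ plays no role. For a given $N$, multiply its second term by $\min\{1,2^N|y|\}$. This makes $G$ continuous, preserves the assumptions with the same constants, and leaves the first $N$ iterates unchanged. Note also that Theorem \ref{thm:lower} concerns the recursion \eqref{alg} with deterministic nonincreasing step sizes. It makes no claim about other algorithms.
\end{remark}

\section{Proof of Main Lemmas}\label{sec:proofs}

We first state two technical lemmas in the setting of Section \ref{sec:prelim}. They are proved in the appendix. In both, $(v_t,\eta_t,f,\mu)$ stands for either $(x_t,\alpha_t,F,\mu_F)$ or $(y_t,\beta_t,G,\mu_G)$. We write $\Q_t$ for the $\sigma$-field generated by $\xi_0,\dots,\xi_{t-1}$, so that $z_t$ is $\Q_t$-measurable. From now on, $C$ denotes constants depending only on $L,\mu_F,\mu_G$.

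\begin{lem}\label{lem:poisson}
For $t\ge K_0$,
\begin{equation}\label{decomp}
v_{t+1}-\eta_{t+1}u_{t+1}=v_t-\eta_tu_t-\eta_t\big(f(z_t)+m_t+d_t\big),
\end{equation}
where $u_t$ is $\Q_t$-measurable, $m_t$ is $\Q_{t+1}$-measurable, $\E[m_t\mid\Q_t]=0$, and
\[
|m_t|+|u_t|+|u_{t+1}|\le CZ_t,\qquad|d_t|\le C\alpha_t^\gamma Z_t .
\]
\end{lem}

\begin{lem}\label{lem:one}
Let $K_0\le j<k$ and $V_t=v_t-\bar v$, where $\bar v$ is bounded and $\Q_j$-measurable. Suppose that random variables $h_t\ge0$ and numbers $w_j,\dots,w_k>0$ satisfy, for $j\le t<k$,
\[
\langle V_t,f(z_t)\rangle\ge\mu|V_t|^2-h_t|V_t|,\qquad\nm{h_t}+\alpha_t^{s/2}\nm{Z_t}\le w_t,\qquad w_{t+1}^2\ge(1-\mu\eta_t)w_t^2 .
\]
Then $\nm{V_k}\le\prod_{t=j}^{k-1}(1-\mu\eta_t)^{1/2}\,\nm{V_j}+Cw_k$.
\end{lem}

\subsection{Proof of Lemma \ref{lem:H}}
\begin{proof}
Let $x$ be the midpoint of $H(y)$ and $H(y')$, and let $v=x-H(y)=H(y')-x$. Adding the monotonicity inequalities at $(x,y)$ and $(x,y')$ gives
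\[
2\mu_F|v|^2\le\langle v,F(x,y)-F(x,y')\rangle\le|v|\,L\,\omega_\theta(|y-y'|).
\]
This is the first claim. It implies $|x_t-x^\star|\le|\xh_t|+(L/\mu_F)(1+2|\yh_t|)$, which gives the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:fast}}
\begin{proof}
Freeze the target at the start of the window by setting $V_t=x_t-H(y_j)$. Comparing $F(x_t,y_t)$ with $F(x_t,y_j)$ and using Assumption \ref{as:F}, we get
\[
\langle V_t,F(z_t)\rangle\ge\mu_F|V_t|^2-L\,\omega_\theta(|y_t-y_j|)\,|V_t| .
\]
By \eqref{omega}, Lemma \ref{lem:one} applies with the constant sequence
\[
w=L\,\omega_\theta(\Delta_{j,k})+\alpha_j^{s/2}\max_{j\le t<k}\nm{Z_t}.
\]
It gives $\nm{V_k}\le\exp(-\mu_FA_{j,k}/2)\nm{\xh_j}+Cw$. Finally, $\xh_k-V_k=H(y_j)-H(y_k)$, so $\nm{\xh_k-V_k}\le(L/\mu_F)\,\omega_\theta(\Delta_{j,k})$ by Lemma \ref{lem:H}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:disp}}
\begin{proof}
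Write $\varepsilon=\beta_j/\alpha_j$, $A=A_{j,k}$ and $\bar Z=\max_{j\le t<k}\nm{Z_t}$. Then $\beta_t\le\varepsilon\alpha_t$ for $t\ge j$. For $j<n\le k$, summing \eqref{decomp} gives
\[
y_n-y_j=(\beta_nu_n-\beta_ju_j)-\sum_{t=j}^{n-1}\beta_tm_t-\sum_{t=j}^{n-1}\beta_td_t-\sum_{t=j}^{n-1}\beta_tG(z_t).
\]
The first three terms have $L^2$ norms at most $C\varepsilon\alpha_j\bar Z$, $C\varepsilon(\alpha_jA)^{1/2}\bar Z$ and $C\varepsilon A\alpha_j^\gamma\bar Z$, respectively. The middle bound uses the orthogonality of martingale differences. Each of the three is at most $C\varepsilon(1+A)\alpha_j^{s/2}\bar Z$. For the last term, use $\sum_{t=j}^{n-1}\beta_t\le\varepsilon A$ and
\[
\nm{G(z_t)}\le L\,\omega_\nu(\nm{\xh_t})+L\,\omega_\rho(\nm{\yh_t}),
\]
which follows from Assumption \ref{as:G} and \eqref{omega}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slow}}
\begin{proof}
Assumption \ref{as:G} gives $\langle\yh_t,G(z_t)\rangle\ge\mu_G|\yh_t|^2-L\,\omega_\nu(|\xh_t|)|\yh_t|$. Apply Lemma \ref{lem:one} with $\bar v=y^\star$ and the sequence $(1+L)w_t$. The claim follows because $\prod_{t=j}^{k-1}(1-\mu_G\beta_t)^{1/2}\le w_k/w_j$.
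\end{proof}

\subsection{Proof of Lemma \ref{lem:floor}}
\begin{proof}
The case $k=0$ is trivial. Since $|\xh_k|\ge\max\{|x_k^{(2)}|,|x_k^{(4)}|\}$ and $s/2\in\{1/2,\gamma\}$, it suffices to show for $k\ge1$ that
\begin{equation}\label{two}
\Pb\big(|x_k^{(2)}|\ge\tfrac12\alpha_k^{1/2}\big)\ge\frac1{12},\qquad\Pb\big(x_k^{(4)}\ge\tfrac12\alpha_k^\gamma\big)\ge\frac\gamma8 .
\end{equation}

\emph{The variance.} We have $\E|x^{(2)}_{k+1}|^2=(1-\alpha_k)^2\E|x^{(2)}_k|^2+\alpha_k^2$. Since the steps are nonincreasing, induction gives $\E|x^{(2)}_k|^2\ge\alpha_k/2$. Any affine function $X$ of independent signs satisfies $\E X^4\le3(\E X^2)^2$. The Paley--Zygmund inequality then gives $\Pb(X^2\ge\frac12\E X^2)\ge1/12$, which proves the first half of \eqref{two}.

\emph{The bias.} Define $B_0=1$ and $B_{k+1}=(1-\alpha_k)B_k+2\alpha_k^2$. By induction, $0<B_k\le1$ and $B_k\ge2\alpha_k$. From \eqref{instF},
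\[
x^{(3)}_{k+1}-\alpha_{k+1}\sigma_k=(1-\alpha_k)\big(x^{(3)}_k-\alpha_k\sigma_{k-1}\big)-\alpha_k^2\sigma_{k-1}+(\alpha_k-\alpha_{k+1})\sigma_k .
\]
Another induction gives $|x^{(3)}_k-\alpha_k\sigma_{k-1}|\le B_k-\alpha_k$. Hence $|x^{(3)}_k|\le B_k$ for every sequence of signs.

Let $k\ge1$, and fix all signs before $\sigma_{k-1}$. Changing $\sigma_{k-1}$ from $-1$ to $1$ increases $x^{(3)}_k$ by $2\alpha_{k-1}\ge2\alpha_k$. The difference quotients of $\phi_\gamma$ on $[-B_k,B_k]$ are at least $\gamma B_k^{\gamma-1}$. Therefore
\[
\E\big[\sigma_{k-1}\phi_\gamma(x^{(3)}_k)\big]\ge\gamma\alpha_kB_k^{\gamma-1}.
\]
This inequality and the concavity of $t\mapsto t^\gamma$ give, respectively,
\begin{align*}
\E x^{(4)}_{k+1}&\ge(1-\gamma\alpha_k/2)\,\E x^{(4)}_k+2\gamma\alpha_k^2B_k^{\gamma-1},\\
B_{k+1}^\gamma&\le(1-\gamma\alpha_k)B_k^\gamma+2\gamma\alpha_k^2B_k^{\gamma-1}.
\end{align*}
Put $W_k=\E x^{(4)}_k-B_k^\gamma$. Subtracting the two inequalities, and separately bounding the update of $x^{(4)}$, we obtain
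\[
W_{k+1}\ge\Big(1-\frac{\gamma\alpha_k}2\Big)W_k+\frac{\gamma\alpha_k}2B_k^\gamma,\qquad
|x^{(4)}_{k+1}|\le\Big(1-\frac{\gamma\alpha_k}2\Big)|x^{(4)}_k|+2\alpha_kB_k^\gamma .
\]
Since $x^{(4)}_1=2-\gamma\alpha_0\in[3/2,2]$, we have $W_1\ge1/2$. It follows by induction that $|x^{(4)}_k|\le(4/\gamma)W_k$ for all $k\ge1$.

Consequently $X=x^{(4)}_k$ satisfies $\E X\ge B_k^\gamma\ge\alpha_k^\gamma$, $\E X>0$ and $X\le(4/\gamma)\E X$. Then
\[
\E X\le\tfrac12\E X+\tfrac4\gamma\,\E X\cdot\Pb\big(X\ge\tfrac12\E X\big),
\]
which proves the second half of \eqref{two}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:barrier}}
\begin{proof}
The \emph{mass} of a set of indices is the sum of $\beta_t$ over that set. We write $\beta[k,l)$ for the mass of $\{k,\dots,l-1\}$. Suppose, for a contradiction, that $|y_{k_2}|<\kappa R$.

\emph{Step 1: a descent requires accurate tracking most of the time.} Let $j_1$ be the first index after $k_1$ with $|y_{j_1}|<\kappa R$. Let $j_0-1\ge k_1$ be the last index before $j_1$ with $|y_{j_0-1}|\ge R$. By \eqref{radius}, $|y_{j_0}|\ge R/2$. So $J=\{j_0,\dots,j_1-1\}$ is nonempty, and
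\[
\kappa R\le|y_t|<R\qquad(t\in J).
\]
Let $T$ be the mass of $J$. By \eqref{radius}, $\kappa R>\exp(-2T)R/2$, so $T>9$. Summing the first inequality in \eqref{radius} over $J$ gives
\[
\sum_{t\in J}\beta_tp_t\le|y_{j_1}|-|y_{j_0}|+\sum_{t\in J}\beta_t|y_t|\le RT .
\]
Call $t\in J$ \emph{good} if $p_t\le4R$, and \emph{bad} otherwise. The mass $T_{\rm bad}$ of the bad indices is then at most $T/4$.

\emph{Step 2: a good index is soon followed by bad ones.} Put $b=(\kappa/4)R^{2/(\nu q)}$. By \eqref{sq},
\begin{equation}\label{b}
b\le\frac12,\qquad bR^\rho=\frac\kappa4R^{1/(\theta\nu)}\le\frac{\kappa R}4 .
\end{equation}
Let $k$ be good, and let $l$ be the first index with $\beta[k,l)\ge b$. We claim that every $t\in J$ with $t\ge l$ and $\beta[l,t)<b$ is bad.

Fix such a $t$. The indices in $[k,t)$ other than $l-1$ have total mass less than $2b$. By \eqref{polar}, step $n$ turns $y_n$ counterclockwise through an angle $\varphi_n\in[0,\pi/2)$ with $\sin\varphi_n=\beta_n|y_n|^\rho/|y_{n+1}|$. For $k\le n<t$, both $n$ and $n+1$ lie in $J$, so
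\[
\kappa\beta_nR^{\rho-1}\le\varphi_n\le\frac{\pi}{2\kappa}\beta_nR^{\rho-1}.
\]
Let $\varphi=\sum_{n=k}^{t-1}\varphi_n$. Bounding $\varphi_{l-1}$ by $\pi/2$ and using \eqref{b} for the other steps, we get $\varphi\le3\pi/4$. Hence $Y=|y_t-y_k|$ satisfies
\begin{equation}\label{Y}
Y\ge2\kappa R\sin\frac\varphi2\ge\frac{\kappa R\varphi}2\ge\frac{\kappa^2}2R^\rho\beta[k,t)\ge\frac{\kappa^3}8R^{1/(\theta\nu)} .
\end{equation}

The intermediate points are not much farther from $y_k$. Step $n$ decreases $|y_n|$ by at most $\beta_nR$, so for $k\le n\le t$,
\[
|y_k|-R\beta[k,t)\le|y_n|\le|y_t|+R\beta[k,t).
\]
Adding the radial and angular displacements, and using \eqref{Y} and $R\le R^\rho$, we obtain
\begin{equation}\label{near}
|y_n-y_k|\le Y+R\beta[k,t)+R\varphi\le5Y/\kappa^2 .
\end{equation}

Let $\Gamma=\Lambda Y^\theta$. By \eqref{Y} and the choice of $\Lambda$, we have $\Gamma\ge4(4R)^{1/\nu}$. Since $k$ is good, $|x^{(1)}_k-S(y_k)|\le\Gamma/4$. Together with \eqref{snow} and \eqref{near}, this gives
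\[
|S(y_n)-x^{(1)}_k|\le\frac{6\Lambda'}{\kappa^2\Lambda}\,\Gamma=\frac{\Gamma}{8c_*}\qquad(k\le n\le t).
\]
Apply the first condition in \eqref{barcond} to the index $l-1$ and the second to the other indices. This yields $\sum_{n=k}^{t-1}\alpha_n\le c_*+2bc_*R^{-2/(\nu q)}\le2c_*$. Since
\[
x^{(1)}_{n+1}-x^{(1)}_k=(1-\alpha_n)\big(x^{(1)}_n-x^{(1)}_k\big)+\alpha_n\big(S(y_n)-x^{(1)}_k\big),
\]
we conclude that $|x^{(1)}_t-x^{(1)}_k|\le\Gamma/4$. The lower bound in \eqref{snow} now gives
\[
|\xh_t|\ge|S(y_t)-S(y_k)|-\frac\Gamma4-\frac\Gamma4\ge\frac\Gamma2>(4R)^{1/\nu}.
\]
So $t$ is bad, as claimed.

\emph{Step 3: counting.} Start from the first good index $k$. Define $l$ as in Step 2, and let $l'$ be the first index with $\beta[l,l')\ge b$. Suppose that both exist and $l'\le j_1$. Then all of $[l,l')$ is bad, and its mass is at least $\max\{b,\beta_l\}$. Hence
\[
\beta[k,l)\le b+\beta_{l-1}\le2\beta[l,l')+(\beta_{l-1}-\beta_l).
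\]
In this case we repeat the construction from the first good index at or after $l'$, if there is one. Otherwise we stop. By Step 2, all remaining good indices then lie in $[k,\min\{l,j_1\})$, with $l=\infty$ if it does not exist. This set has mass at most $b+1/2\le1$.

Every good index lies in one of the intervals $[k,l)$ or in this last set. The bad intervals $[l,l')$ are disjoint. Since the steps are nonincreasing, the differences $\beta_{l-1}-\beta_l$ sum to at most $1/2$. Therefore $T-T_{\rm bad}\le2T_{\rm bad}+3/2$. With $T_{\rm bad}\le T/4$ this gives $T\le6$, contradicting $T>9$.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:suff}}\label{app:suff}
\begin{proof}
In case (a), $b_t=0$ for all $t\ge1$. For the other cases, let $\ell=|z-z'|>0$ and $Z=1+|z-z^\star|+|z'-z^\star|$, so that $Z\ge\max\{1,\ell\}$.

(b) Let $P$ be the transition kernel. Every bounded vector-valued function $f$ satisfies
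\[
|P^tf(\xi)-\pi f|\le2\sup|f|\,\|P^t(\xi,\cdot)-\pi\|_{TV}.
\]
Apply this to $f=\Phi(z;\cdot)$ and to $f=\Phi(z;\cdot)-\Phi(z';\cdot)$, and sum over $t$. The claim follows because $\omega_\gamma(\ell)\le2\ell^\gamma Z^{1-\gamma}$.

(c) Convergence and the bound on the partial sums follow from $\sum_tt^{-p}<\infty$. Moreover,
\[
|b_t(z,\xi)-b_t(z',\xi)|\le2L\min\{\ell,Zt^{-p}\}.
\]
Split the sum over $t$ at $n=\lceil(Z/\ell)^{1/p}\rceil\le2(Z/\ell)^{1/p}$. This gives
\[
|U(z,\xi)-U(z',\xi)|\le2L\Big(n\ell+\frac{Zn^{1-p}}{p-1}\Big)\le2L\Big(2+\frac1{p-1}\Big)\ell^{1-1/p}Z^{1/p}.\qedhere
\]
\end{proof}

\section{Proof of Lemma \ref{lem:poisson}}
\begin{proof}
Let $U_f$ be the block of $U$ corresponding to $f$. The Markov property and dominated convergence give the Poisson equation
\[
\E\big[f(z;\xi_1)-f(z)+U_f(z,\xi_1)\mid\xi_0=\xi\big]=U_f(z,\xi).
\]
Define
\begin{align*}
u_t&=U_f(z_t,\xi_{t-1}),\\
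m_t&=f(z_t;\xi_t)-f(z_t)+U_f(z_t,\xi_t)-u_t,\\
d_t&=U_f(z_{t+1},\xi_t)-U_f(z_t,\xi_t)-(1-\eta_{t+1}/\eta_t)u_{t+1}.
\end{align*}
Substitution into \eqref{alg} gives \eqref{decomp}. Since $z_t$ is $\Q_t$-measurable, the Poisson equation gives $\E[m_t\mid\Q_t]=0$.

By Assumption \ref{as:growth} and \eqref{K0}, $|z_{t+1}-z_t|\le L\alpha_tZ_t$ and $Z_{t+1}\le(1+L)Z_t$. Also,
\[
0\le1-\eta_{t+1}/\eta_t\le1/(t+k_0)\le\mu_G\beta_t\le\mu_G\alpha_t^\gamma .
\]
The stated bounds now follow from Assumptions \ref{as:growth} and \ref{as:bias}.
\end{proof}

\section{Proof of Lemma \ref{lem:one}}
\begin{proof}
Let $\tilde V_t=V_t-\eta_tu_t$, which is $\Q_t$-measurable for $t\ge j$. By Lemma \ref{lem:poisson} and $|f(z_t)|\le LZ_t$,
\[
\nm{\tilde V_{t+1}}^2\le\nm{\tilde V_t}^2-2\eta_t\E\langle\tilde V_t,f(z_t)+d_t\rangle+C\eta_t^2\nm{Z_t}^2 .
\]
Both $\eta_t$ and $\alpha_t^{2\gamma}$ are at most $\alpha_t^s$. Using Young's inequality, and then $|\tilde V_t|^2\le\frac76|V_t|^2+7\eta_t^2|u_t|^2$, we find
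\begin{align*}
\langle\tilde V_t,f(z_t)+d_t\rangle&\ge\mu|V_t|^2-(h_t+|d_t|)|V_t|-C\eta_tZ_t^2\\
&\ge\tfrac78\mu|V_t|^2-C(h_t^2+\alpha_t^sZ_t^2)\\
&\ge\tfrac34\mu|\tilde V_t|^2-C(h_t^2+\alpha_t^sZ_t^2).
\end{align*}
No continuity of $f$ is used here, since $f$ is evaluated only at $z_t$. It follows that
\[
\nm{\tilde V_{t+1}}^2\le(1-\tfrac32\mu\eta_t)\nm{\tilde V_t}^2+C'\eta_tw_t^2,
\]
where $C'$ depends only on $L,\mu_F,\mu_G$, and $\mu\eta_t\le1/2$ by \eqref{K0}. Let $\Pi_t=\prod_{n=j}^{t-1}(1-\mu\eta_n)$. Since $w_{t+1}^2\ge(1-\mu\eta_t)w_t^2$, induction gives
\[
\nm{\tilde V_t}^2\le\Pi_t\nm{\tilde V_j}^2+(2C'/\mu)\,w_t^2\qquad(j\le t\le k).
\]
It remains to remove the corrections at the two ends. At the start, $\nm{\tilde V_j}\le\nm{V_j}+Cw_j$ and $\Pi_k^{1/2}w_j\le w_k$. At the end,
\[
\nm{V_k-\tilde V_k}\le C\alpha_{k-1}\nm{Z_{k-1}}\le Cw_{k-1}\le\sqrt2\,Cw_k .
\]
Combining these bounds proves the lemma.
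\end{proof}

\end{document}
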